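# Learning Sparse Boolean Explanations Using an Asymptotically Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract** A decision of a black-box AI algorithm can be explained by a Boolean formula that depends on at most $k$ of the $n$ propositions in a vocabulary. We study how many oracle queries are needed to learn such a formula exactly with confidence $1-\delta$. Jha, Sahai, Raman, Pinto and Francis gave the bound $O(2^{2k}\ln(n/\delta))$. The best bounds we know of, due to Bshouty and Costa, are $O(k\log n+2^k\log(k/\delta))$ and $\Omega(k\log n+2^k)$. We determine the answer together with its leading constants. As $k$ and $n-k$ grow, and for all $1/(n-k)\le\delta\le 1/100$, the optimal number of queries is
$$k\log_2 n+(1+o(1))\,2^k\ln(1/\delta).$$
The algorithm attaining this bound runs in time polynomial in $n$ and its number of queries. The lower bound holds for all adaptive randomized algorithms. It rests on an inequality showing that no set of inputs hits a random subcube asymptotically more often than a random set of the same size.

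**Keywords** Explainable AI · Sparse Boolean formulae · Juntas · Membership queries · Exact learning · Lower bounds

## 1 Introduction

People who work with an autonomous system need to be able to ask why it acted as it did. A useful answer mentions only a few observable facts, and it should be obtainable without inspecting the system's implementation. It should also be right in rare situations, since these are often the subject of an audit.

Jha et al. [6] model this task as learning a sparse Boolean formula from an oracle. The vocabulary has $n$ propositions, the explanation depends on at most $k$ of them, and each query is one run of the AI algorithm on a chosen input. Their main theorem [6, Theorem 3] learns the explanation with confidence $\kappa=1-\delta$ from $O(2^{2k}\ln(n/\delta))$ queries. In learning theory such formulae are called juntas, and Bshouty and Costa [4] learn them from $O(k\log n+2^k\log(k/\delta))$ queries. The lower bound in [4] is $\Omega(k\log n+2^k)$, which does not grow with the confidence.

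We close the gap between these bounds. Throughout, $\log$ denotes the binary logarithm. Our contributions are the following.

- We give an algorithm that, for every confidence $1-\delta\ge0.99$, uses at most
$$k\log n+2^k\ln(1/\delta)+O\big(k^2(k+\ln(1/\delta))\big)$$
queries (Theorem 1).
- We prove a lower bound in which the same two leading terms appear as a sum, with asymptotically the same constants (Theorem 2).
- We deduce the asymptotically exact query complexity for $1/(n-k)\le\delta\le1/100$. We also obtain its order of magnitude for every $k\ge2$ and $1/(n-k)\le\delta\le1/2$ (Theorem 3).

Section 2 illustrates the difficulties with an example, and Sect. 3 defines the problem. Section 4 presents the algorithm. Section 5 proves the upper and lower bounds. Earlier work is discussed in Sect. 6, and Sect. 7 lists the cases that remain open.

## 2 Motivating Example

Suppose that a route planner avoids a bridge only when $k$ particular sensor readings take particular values. The explanation is a conjunction of $k$ literals. Until the learner sees the planner avoid the bridge, every answer agrees with the constant explanation `false`. Three questions arise.

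- *How long does it take to see the event?* Uniform sampling needs about $2^k\ln(1/\delta)$ queries to see it with probability $1-\delta$. Many of these queries repeat an assignment to the $k$ relevant readings, so a designed test set might do better. We show that asymptotically it cannot.
- *How long does it take to name the readings?* Once the event has been seen, binary search finds them with about $k\log n$ queries. We show that this cost must be added to the first one.
- *Are other explanations harder?* A general explanation can contain several rare exceptions, each revealing different variables, and its truth table has $2^k$ entries. Starting a new search for each variable, or filling in the table after the search, exceeds the cost above. We show that one sampling budget is enough for all these tasks.

## 3 Problem Definition

Let $2\le k\le n$, and let $e_i\in\{0,1\}^n$ be the $i$-th unit vector. A variable $i$ is *relevant* to $f:\{0,1\}^n\to\{0,1\}$ if $f(x)\ne f(x\oplus e_i)$ for some $x$. The function is *$k$-sparse* if it has at most $k$ relevant variables. We use the model of [6, Definition 5].

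**Definition 1** A learner receives $n$, $k$ and $\delta$. It may query the label $f(x)$ of any input $x$, adaptively and with randomization. It has *confidence* $1-\delta$ if, for every $k$-sparse $f$, it outputs a function equal to $f$ on all inputs with probability at least $1-\delta$. We write $Q(n,k,\delta)$ for the least worst-case number of queries of such a learner. The worst case is over targets and random choices.

For the analysis, fix a set $K$ of exactly $k$ variables that contains all the relevant ones, and regard $f$ also as a function on $\{0,1\}^K$. A query $x$ *lands on* its restriction $x_K$. An *$i$-edge* is a pair $\{z,z\oplus e_i\}$ in $\{0,1\}^K$. It is *sensitive* if its ends have different labels. Let $I_i$ be the number of sensitive $i$-edges.

**Definition 2** For $U\subseteq K$, a *$U$-fibre* is a subcube of $\{0,1\}^K$ obtained by fixing all the variables in $K\setminus U$. For a fibre $F$, let $d_F$ be the smaller of the numbers of zeros and ones of $f$ in $F$. Put $d(U)=\sum_F d_F$.

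Thus $d(U)=0$ exactly when $U$ contains no relevant variable. For $j\in U$, the sensitive $j$-edges are disjoint, and each joins a zero to a one inside a fibre. Hence
$$I_j\le d(U)\qquad(j\in U).\tag{1}$$

**Definition 3** A set $U\subseteq K$ is *closed* if for each $i\in K\setminus U$ there is a sensitive $i$-edge whose translates by $e_j$, $j\in U$, are all sensitive.

The edge and these translates are distinct, so a closed set satisfies
$$I_i\ge|U|+1\qquad(i\in K\setminus U).\tag{2}$$

## 4 Learning Sparse Boolean Formulae

The learner stores every query with its label. It also maintains a set $R\subseteq K$ of variables known to be relevant. It alternates between two steps:

1. It samples inputs evenly across the assignments to $R$.
2. It enlarges $R$ until the stored labels are consistent with a function of $R$.

In this section $0<\delta\le1/100$. We set
$$N=\lceil 2^k\ln(1/\delta)\rceil+2,\qquad M=\lceil ek\ln(k^22^k/\delta)\rceil,\qquad \varepsilon=e^{-N/2^k},\qquad\rho=e\varepsilon .$$
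Since $e^{-2y}\le1-y$ for $0\le y\le1/2$, we have
$$\varepsilon\le(1-2^{-k})\delta\le1/100.\tag{3}$$

### 4.1 Finding Variables by Binary Search and Probing

A *conflict* is a pair of stored inputs that agree on $R$ and have different labels. Given a conflict, query an input halfway between the two, and keep a pair with different labels. After at most $\lceil\log n\rceil$ repetitions the pair has the form $a,\ a\oplus e_i$. The variable $i$ is then relevant and lies outside $R$. Algorithm 1 follows this standard search with random probes around the pair.

**Algorithm 1** `resolve`

While there is a conflict:

1. Find by binary search a pair $a,\ a\oplus e_i$ with different labels, and add $i$ to $R$.
2. Draw $M$ independent masks $z\in\{0,1\}^n$, with each bit equal to $1$ independently with probability $1/k$.
3. For each mask, query $a\oplus z$ and $a\oplus e_i\oplus z$.

Over all calls, the loop body runs at most $k$ times. We may therefore regard $k$ batches of masks as drawn in advance. Let $\mathcal G$ be the event that every batch contains, for every $j\in K$, a mask with $z_K=e_j$.

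**Lemma 1** *The event $\mathcal G$ fails with probability at most $2^{-k}\delta$. On $\mathcal G$, the set $K\setminus R$ is closed whenever `resolve` returns.*

*Proof* A mask has $z_K=e_j$ with probability $\frac1k(1-\frac1k)^{k-1}\ge\frac1{ek}$. So $\mathcal G$ fails with probability at most $k^2e^{-M/(ek)}\le2^{-k}\delta$.

Suppose that $\mathcal G$ holds and `resolve` has returned. Let $i\in R$, let $a,\ a\oplus e_i$ be the pair that revealed $i$, and let $j\in K\setminus R$. Some mask used at this pair has $z_K=e_j$. The stored inputs $a$ and $a\oplus z$ agree on $R$ and there is no conflict, so $f(a)=f(a\oplus z)=f(a\oplus e_j)$. In the same way, $f(a\oplus e_i)=f(a\oplus e_i\oplus e_j)$. Hence the translate of the edge by $e_j$ is sensitive. □

### 4.2 Learning with a Single Sampling Budget

A *pass* goes through the $2^{|R|}$ assignments to $R$ in uniformly random order. It completes each assignment with fresh uniform bits and queries the result. The set $R$ does not change during a pass. We call the queries made in passes *samples*.

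**Algorithm 2** Learning a $k$-sparse formula

1. *First phase.* Start with $R=\emptyset$. Make passes until exactly $N-2^k$ samples have been drawn, truncating the last pass if necessary. Call `resolve` after every pass, including the last. Let $R_1$ be the resulting set $R$, and let $u=k-|R_1|$.
2. *Second phase.* If $u\ge2$, make $2^u$ complete passes without calling `resolve`. If $u\le1$, query each assignment to $R_1$ with all other variables set to $0$, and if $u=1$ also with all other variables set to $1$.
3. Call `resolve`.
4. *Output* the following function $h$ of the variables in $R$. If a stored input agrees with $x$ on $R$, then $h(x)$ is its label. Otherwise $h(x)$ is the majority label among the stored inputs that agree with $x$ on $R_1$. Inputs with the same restriction to $R$ count once, and ties are broken arbitrarily.

The second phase makes exactly $2^k$ queries and covers every assignment to $R_1$. Write $U_1=K\setminus R_1$.

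**Lemma 2** *If $|U_1|\le1$ or $d(U_1)=0$, then $h=f$.*

*Proof* If $|U_1|\le1$, the queries of the second phase land on every point of $\{0,1\}^K$. No conflict remains at the end, so the first rule in step 4 gives $f$ everywhere. If $d(U_1)=0$, then $R_1$ contains every relevant variable. Thus $R=R_1$ at the end, and the second phase supplies the whole truth table. □

### 4.3 Probability of Leaving Variables Undiscovered

We first bound the probability that $U_1$ equals a given set. We then count the sets that can occur.

**Lemma 3** *For each fixed $E\subseteq\{0,1\}^K$, the probability that no sample of the first phase lands in $E$ is at most $\rho^{|E|}$.*

*Proof* Condition on the history before a pass. This determines $R$ and the length $\ell$ of the pass. For an assignment $y$ to $R$, let $\alpha_y$ be the fraction of its extensions in $\{0,1\}^K$ that lie in $E$. The mean of the $\alpha_y$ is $|E|/2^k$.

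The probability that the pass misses $E$ is the average of $\prod_{y\in S}(1-\alpha_y)$ over all sets $S$ of $\ell$ assignments. By Maclaurin's inequality this average is at most
$$(1-|E|/2^k)^\ell\le e^{-\ell|E|/2^k}.$$
By induction on $r$, if $r$ samples of the phase remain at the start of a pass, they all miss $E$ with conditional probability at most $e^{-r|E|/2^k}$. Take $r=N-2^k$. □

**Lemma 4** *If $U\subseteq K$ and $|U|\ge2$, then $\Pr[U_1=U]\le(\sqrt2\rho)^{d(U)}$.*

*Proof* There is no conflict at the end of the first phase. So if $U_1=U$, then in each $U$-fibre on which $f$ is not constant, the samples have missed all the zeros or all the ones. Apply Lemma 3 to the union of the missed sets, and sum over the two choices in each fibre:
$$\Pr[U_1=U]\le\prod_{F:\,d_F\ge1}\left(\rho^{d_F}+\rho^{2^{|U|}-d_F}\right).$$
If $d_F=1$, the factor is at most $\rho+\rho^3\le\sqrt2\rho$. If $d_F\ge2$, it is at most $2\rho^{d_F}\le(\sqrt2\rho)^{d_F}$. □

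The next bound does not depend on $k$. This is why one sampling budget suffices for all the variables.

**Lemma 5** *For $s\ge1$, the number of closed sets $U$ with $|U|\ge2$ and $d(U)=s$ is at most $c_s=1+s^2(2^{s-1}-s)$.*

*Proof* Let $\Lambda=\{j\in K:I_j\le s\}$. By (1), $U\subseteq\Lambda$. One possibility is $U=\Lambda$.

Otherwise let $i$ be the least element of $\Lambda\setminus U$. By (2), $|U|\le s-1$, so $i$ is among the first $s$ elements of $\Lambda$. Given $i$, there are at most $s$ choices for the $i$-edge in Definition 3. This edge has a sensitive translate in at most $s-1$ directions other than $i$. The set $U$ consists of at least two of these directions, which leaves at most $2^{s-1}-s$ choices. □

**Lemma 6** *Let $p_s$ be the probability that $\mathcal G$ holds, $|U_1|\ge2$ and $d(U_1)=s$. Then*
$$p_2\le0.15\,\varepsilon\qquad\text{and}\qquad\sum_{s\ge r}p_s\le0.08\,(0.27)^{r-3}\,\varepsilon\quad\text{for }r\ge3.$$

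*Proof* Put $\theta=\sqrt2\rho\le3.85\,\varepsilon$. Lemmas 1, 4 and 5 give $p_s\le c_s\theta^s$. By (3),
$$\theta^2\le0.15\,\varepsilon,\qquad\theta^3\le0.0058\,\varepsilon,\qquad7\theta\le0.27.$$
As $c_2=1$, the first claim follows. We have $c_3=10$, $c_4=65$ and $c_s\le s^22^{s-1}$, so $c_s\le10\cdot7^{s-3}$ for all $s\ge3$. The sum is therefore at most $10\,\theta^3(0.27)^{r-3}/0.73$, which gives the second claim. □

## 5 Complexity Analysis

### 5.1 Complexity of the Learning Algorithm

Lemma 6 leaves out the case $d(U_1)=1$, in which a single exceptional point hides the remaining variables. Independent sampling would miss that point with probability about $\varepsilon$ and so use up the whole error allowance. The even passes of the second phase do slightly better, and the saving pays for all other errors.

**Theorem 1** *Let $2\le k\le n$ and $0<\delta\le1/100$. Algorithm 2 has confidence $1-\delta$ and makes at most*
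$$N+k\lceil\log n\rceil+2kM=k\log n+2^k\ln(1/\delta)+O\big(k^2(k+\ln(1/\delta))\big)$$
*queries. Its running time is polynomial in $n$ and this number.*

*Proof* Outside `resolve`, the algorithm makes $N$ queries. Each variable found costs at most $\lceil\log n\rceil+2M$ more. Conflicts and the truth table of $h$ can be computed by sorting the stored inputs. By Lemma 1 and (3), it remains to prove
$$\Pr[\mathcal G\text{ and }h\ne f]\le\varepsilon.\tag{4}$$

Suppose first that no closed set $W$ has $|W|\ge2$ and $d(W)=1$. Then $p_1=0$, and Lemmas 2 and 6 bound the left side of (4) by $0.23\,\varepsilon$.

Now suppose that such a set $W$ exists, and put $v=2^{|W|}\ge4$. Then $f$ differs at exactly one point $b$ from a function $g$ that is constant on $W$-fibres. Let $F$ be the $W$-fibre containing $b$. For each $j\in W$ we have $I_j=1$, and the sensitive $j$-edge contains $b$. By Lemma 2 we need only consider outcomes with $|U_1|\ge2$.

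*Outcomes with $U_1\ne W$.* Let $U\ne W$ be closed with $|U|\ge2$. By (2), $U$ contains $W$, so there is some $i\in U\setminus W$. Applying (2) to $W$ gives $I_i\ge3$. Since $f$ and $g$ differ on only one $i$-edge, $g$ also has a sensitive $i$-edge. As $g$ does not depend on $W$, it has at least $v$ of them. Hence $d(U)\ge I_i\ge v-1$. By Lemma 6, these outcomes contribute at most
$$0.08\,(0.27)^{v-4}\,\varepsilon.\tag{5}$$

*Outcomes with $U_1=W$.* Assume $\mathcal G$. We claim that $h=f$ if the samples of the two phases land both on $b$ and in $F\setminus\{b\}$.

In that case step 3 starts with a conflict and finds a variable $j\in W$. The pair that reveals $j$ lands on the edge containing $b$, and the probes at this pair land on every neighbour of $b$. At the end, $K\setminus R$ is closed and does not contain $j$. Since $I_j=1$, (2) forces $R=K$.

So $h$ is correct at every point on which a query landed, including $b$. In a fibre other than $F$, all labels agree and at least one is stored, so the majority rule is correct. In $F$, the stored points are $b$ and at least two others, so the majority rule is correct there too. This proves the claim.

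An error therefore requires all samples to miss $E=\{b\}$, or all samples to miss $E=F\setminus\{b\}$. Given any first phase with $U_1=W$, the second phase draws $v$ independent uniform points of $F$. By Lemma 3,
$$\Pr[U_1=W\text{ and all samples miss }E]\le\rho^{|E|}(1-|E|/v)^v.$$
For $|E|=1$ this is at most $\varepsilon e^{-1/(2v)}$, because $\ln(1-y)\le-y-y^2/2$. For $|E|=v-1$ it is at most $(\rho/e)^{v-1}=\varepsilon^{v-1}$.

Adding (5), the left side of (4) is at most $\varepsilon$ times
$$e^{-1/(2v)}+\varepsilon^{v-2}+0.08\,(0.27)^{v-4}.$$
For $v\ge4$, the first term is at most $1-\frac1{2v}+\frac1{8v^2}\le1-0.46/v$. The other two add up to at most $0.0801\,(0.27)^{v-4}\le0.33/v$. The total is below $1$, which proves (4). □

### 5.2 Complexity of Hitting a Random Subcube

The lower bound starts from an inequality about random sets. For an integer $L\ge2$, put
$$t=\lceil\log L\rceil,\qquad\gamma_L=\frac{L}{L-t}\,(2+2^{-t})-1.$$
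Then $1\le t<L$, $\gamma_2=4$, and $\gamma_L=1+O((\log L)/L)$.

**Lemma 7** *Let $X$ be a random subset of a finite set $A$, and suppose that $X$ and $A\setminus X$ have the same distribution. If $X_1,\dots,X_L$ are independent copies of $X$, then*
$$\Pr[X_1\cap\dots\cap X_L=\emptyset]\ge\exp(-\gamma_L|A|/2^L).$$

*Proof* Put $m=|A|/2^L$. Let $Y_1,\dots,Y_L$ be uniformly random subsets of $A$, independent of each other and of the $X_i$. Define
$$P_j=\Pr[X_1\cap\dots\cap X_j\cap Y_{j+1}\cap\dots\cap Y_L=\emptyset].$$
We show that $(e^{-m}P_j)^{1/j}$ is nondecreasing for $1\le j\le L$.

Fix $j\ge2$ and let $B=Y_{j+1}\cap\dots\cap Y_L$, with $B=A$ if $j=L$. For $C\subseteq B$, put
$$\pi_B(C)=\Pr[B\cap X_1\cap\dots\cap X_{j-1}=C\mid B],\qquad p(C)=\Pr[C\subseteq X].$$
The symmetry assumption gives $p(C)=\Pr[C\cap X=\emptyset]$. Consequently
$$P_j=\mathbb E_B\sum_{C\subseteq B}\pi_B(C)\,p(C),\qquad P_{j-1}=\mathbb E_B\sum_{C\subseteq B}\pi_B(C)\,2^{-|C|}.$$
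The event defining $\pi_B(C)$ requires each of $X_1,\dots,X_{j-1}$ to contain $C$. So $\pi_B(C)\le p(C)^{j-1}$, and hence
$$\pi_B(C)\le\big(\pi_B(C)\,p(C)\big)^{(j-1)/j}.$$
Insert this in the expression for $P_{j-1}$. Hölder's inequality, applied to the expectation and the sum together, gives
$$P_{j-1}\le P_j^{(j-1)/j}\Big(\mathbb E_B\sum_{C\subseteq B}2^{-j|C|}\Big)^{1/j}.$$
Since $\Pr[C\subseteq B]=2^{-(L-j)|C|}$, the expression in parentheses equals
$$\sum_{C\subseteq A}2^{-L|C|}=(1+2^{-L})^{|A|}\le e^m.$$
Thus $e^{-m}P_{j-1}\le(e^{-m}P_j)^{(j-1)/j}$, which is the claimed monotonicity.

By symmetry, each element of $A$ lies in $X$ with probability $1/2$. So $Z=|X_1\cap\dots\cap X_{L-t}|$ has mean $2^tm$. Jensen's inequality, and the bound $-\ln(1-y)\le y+y^2$ for $0\le y\le1/2$, give
$$P_{L-t}=\mathbb E\,(1-2^{-t})^Z\ge(1-2^{-t})^{2^tm}\ge e^{-(1+2^{-t})m}.$$
By monotonicity, $P_L\ge e^m(e^{-m}P_{L-t})^{L/(L-t)}\ge e^{-\gamma_Lm}$. □

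A *$k$-conjunction* is a conjunction of $k$ literals on distinct variables. There are $T=2^k\binom nk$ of them.

**Lemma 8** *Let $2\le L\le k<n$ and $A\subseteq\{0,1\}^n$. The fraction of $k$-conjunctions that are false on all of $A$ is at least*
$$\exp(-\gamma_L|A|/2^k)-\frac{L^2}{2(n-k)}.$$

*Proof* Choose a uniformly random $(k-L)$-conjunction, and let $A'$ be the set of points of $A$ that satisfy it. Then $\mathbb E|A'|=2^{L-k}|A|$.

Next choose $L$ literals independently and uniformly from those on the other $n-k+L$ variables. A literal and its negation are equally likely. So, given $A'$, Lemma 7 applies to the subsets of $A'$ that satisfy these literals. The probability that no point of $A$ satisfies all $k$ literals is therefore at least
$$\mathbb E\exp(-\gamma_L|A'|/2^L)\ge\exp(-\gamma_L|A|/2^k).$$
The last $L$ literals repeat a variable with probability at most $L^2/(2(n-k))$. Conditioned on no repetition, the $k$ literals form a uniformly random $k$-conjunction. Subtracting the probability of a repetition gives the bound. □

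A list of $|A|$ independent uniform inputs misses an expected fraction $(1-2^{-k})^{|A|}$ of the $k$-conjunctions. The limiting constant $1$ in the exponent is therefore best possible.

### 5.3 Lower Bound for Arbitrary Learners

**Theorem 2** *Let $0<\delta\le1/2$, and let $L$ be an integer with $2\le L\le k$ and $L^3\le\delta(n-k)$. Then*
$$Q(n,k,\delta)\ge\log\binom nk+\frac{2^k}{\gamma_L}\Big(\ln\frac1\delta-\frac1L\Big)-\log\frac1\delta-1.$$
*In particular,*
$$Q(n,k,\delta)\ge\log\binom nk+\Big(1-O\Big(\frac{\log L}{L}\Big)\Big)2^k\ln\frac1\delta.$$

*Proof* Take a learner with confidence $1-\delta$ that makes at most $Q$ queries. By averaging, we can fix its random choices so that it errs on at most $\delta T$ of the $k$-conjunctions. Its runs on $k$-sparse targets then form a binary decision tree of depth at most $Q$. Set
$$N_0=\left\lfloor\frac{2^k}{\gamma_L}\Big(\ln\frac1\delta-\frac1L\Big)\right\rfloor\ge0.$$

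Follow the run on the zero function for $N_0$ queries, or until it stops if that happens earlier. Let $w$ be the node reached. Every conjunction that is false on these queries also reaches $w$. By Lemma 8, the fraction of such conjunctions is at least
$$\delta e^{1/L}-\frac{L^2}{2(n-k)}\ge\delta+\frac{\delta}{2L}.$$
So at least $\delta T/(2L)$ conjunctions reach $w$ and are learned correctly. They end at distinct leaves of the subtree rooted at $w$. Since $2^k\ge2L$,
$$\frac{\delta T}{2L}\ge\delta\binom nk\ge\delta n>1.$$
Hence $w$ is not a leaf, and its depth is $N_0$. Its subtree has at most $2^{Q-N_0}$ leaves, which gives $Q\ge N_0+\log\big(\delta\binom nk\big)$.

This proves the first bound. The second follows from $\ln(1/\delta)\ge\ln2$, $L\le k$ and $\gamma_L=1+O((\log L)/L)$. □

### 5.4 Complexity of Learning Sparse Boolean Formulae

**Theorem 3**

*(a) As $\min\{k,n-k\}\to\infty$, uniformly for $1/(n-k)\le\delta\le1/100$,*
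$$Q(n,k,\delta)=k\log n+(1+o(1))\,2^k\ln(1/\delta).$$

*(b) For all $2\le k<n$ and $1/(n-k)\le\delta\le1/2$,*
$$Q(n,k,\delta)=\Theta\big(k\log n+2^k\ln(1/\delta)\big),$$
*with absolute implied constants.*

*Proof* (a) The upper bound is Theorem 1. For the lower bound, set
$$L=\min\{k,\lfloor\ln(n-k)\rfloor\},\qquad\delta^*=\max\{\delta,\ L^3/(n-k)\}.$$
Then $L\to\infty$, and eventually $\delta^*\le1/100$. Since $\ln(1/\delta)\le\ln(n-k)$,
$$\ln(1/\delta^*)\ge\min\{\ln(1/\delta),\ \ln(n-k)-3\ln\ln(n-k)\}\ge(1-o(1))\ln(1/\delta).$$
We have $Q(n,k,\delta)\ge Q(n,k,\delta^*)$, and Theorem 2 applies to $\delta^*$ and $L$. To finish, note that $\log\binom nk\ge k\log n-k\log k$ and $k\log k=o(2^k)$.

(b) For the upper bound, apply Theorem 1 with $\min\{\delta,1/100\}$.

By averaging and counting leaves, learning a class of $S$ functions with confidence $1/2$ needs at least $\log S-1$ queries. Apply this to all functions of $k$ fixed variables, and to the $k$-conjunctions. We get $Q\ge2^k-1$ and $Q\ge k\log n-k\log k$, so $Q=\Omega(2^k+k\log n)$. This settles the case $\delta\ge1/64$.

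For $\delta<1/64$, apply Theorem 2 with $L=2$ and error $8\delta$. As $\binom nk\ge n\ge1/\delta$, it gives
$$Q(n,k,\delta)\ge2^{k-2}\Big(\ln\frac1{8\delta}-\frac12\Big)\ge2^{k-4}\ln\frac1\delta.$$
Together with the previous bound, this proves (b). □

Part (a) covers every fixed confidence $0.99\le\kappa<1$. Compared with the bound $O(2^{2k}\ln(n/\delta))$ of [6], the coefficient of $\log n$ falls from order $4^k$ to $k$. The coefficient of $\ln(1/\delta)$ falls from order $4^k$ to $(1+o(1))2^k$. Neither can be lowered further by a constant factor.

## 6 Related Work

The formulation of explanations as sparse formulae is due to Jha et al. [6]. Besides their main theorem, they state a bound of order $2^kk^2\log k\cdot\log(n/\delta)$ for a random-walk method, which Theorem 1 also improves. Locating relevant variables by binary search is an older technique, used by Blum, Hellerstein and Littlestone [3] and by Damaschke [5]. The closest classical result is that of Bshouty and Costa [4]. Their adaptive algorithm makes $O(k\log n+2^k\log(1/\delta))$ queries for $\delta\le1/k$, which gives $O(k\log n+2^k\log k)$ at fixed confidence. Theorem 1 removes the factor $\log k$ and brings both leading constants down to $1$. Theorem 2 adds the dependence on $\delta$ that their lower bound lacks.

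In the quantum model, Bao, Gao and Yao [2] find the relevant variables at constant confidence with $O(2^{k/2})$ queries. They alternate a search with a local recovery step, and they measure progress with the edge-isoperimetric inequality. Our probes serve the same purpose as their local recovery, and we do not claim that idea. One would expect a classical version of their argument to give $O(k\log n+2^k)$ at constant confidence. The leading constant requires the further analysis in Lemma 5 and Theorem 1. The use of Lemma 5, in which obstructions are counted by size before a union bound is taken, is in the spirit of Karger's cut counting [7].

On the lower-bound side, fixing the random choices by averaging is Yao's principle [10]. Conditioning on all but a few coordinates, as in Lemma 8, is familiar from bounds for universal sets, that is, sets that meet every subcube of codimension $k$ [8]. Sarkar et al. [9] give probabilistic upper bounds for test sets that need only partial coverage. Lemma 7 combines two standard tools, a hybrid argument and Hölder's inequality, but we do not know an earlier statement of it. Alon, Axenovich and Goldwasser [1] conjecture that random sets are asymptotically extremal for a different statistic, the fraction of subcubes that contain exactly one point. Our inequality concerns empty subcubes and does not settle their conjecture.

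## 7 Conclusion and Future Work

For $1/(n-k)\le\delta\le1/100$, we have shown that learning an arbitrary $k$-sparse explanation costs asymptotically the same as detecting one rare event by uniform sampling and then naming $k$ variables.

Some restriction on $\delta$ is necessary at each end of this range, and we have not found the exact boundaries. At low confidence, the bound $Q\ge2^k-1$ shows that the formula in Theorem 3(a) fails in general for fixed $1/e<\delta\le1/2$. For $1/100<\delta\le1/2$ we determine only the order of magnitude. At very high confidence, deterministic learning with $O(k2^k\log n)$ queries [4, 5] eventually beats the formula. The limit $\delta=0$ contains the problem of determining the smallest universal set, whose size lies between $\Omega(2^k\log n)$ and $O(k2^k\log n)$ for large $n$ [8]. We do not close that gap. It would also be useful to find the corresponding constants for an oracle whose answers are noisy.
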